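\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\rNP}{\rho_{\mathrm{NP}}}
\newcommand{\rP}{\rho_{\mathrm{P}}}
\title{On recovery thresholds for high-dimensional kernel clustering:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vankadara and Ghoshdastidar showed that kernel k-means with the exponential kernel partially recovers a high-dimensional Gaussian mixture when the signal-to-noise ratio exceeds $2\sqrt{k\log k/\alpha}+2\log k$. Here $k$ is the number of clusters and $\alpha$ is the number of samples per dimension. The hard part of their proof is to control the quadratic Taylor term of the kernel over exponentially many partitions. We give a short proof of the theorem, with the same threshold. On each cluster the quadratic term is the fourth power of a norm of the data, so ordinary Gaussian concentration shows that it is nearly the same for all balanced partitions. No polynomial concentration inequality or spectral approximation of the kernel matrix is needed. We also reprove their guarantee for the semi-definite relaxation, without Grothendieck's inequality.
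\end{abstract}

\section{Introduction}

Kernel k-means clusters a data set after passing its inner products through a nonlinear function. When the dimension is comparable to the sample size, each inner product carries very little information about the clusters, and one may worry that the nonlinearity destroys it.

For a Gaussian mixture in this regime, \citet{banks} used a union bound to show that linear k-means does better than chance above an explicit threshold. \citet{VG} obtained the same threshold for the exponential kernel. They also showed that a semi-definite program (SDP) succeeds above a larger threshold, which is linear in the number of clusters. The difficulty in their first result is that the quadratic Taylor term of the kernel is of the same order as the signal. They control it with the polynomial concentration inequality of \citet{GSS}, which requires four derivative tensors and eleven tensor norms.

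Another route is to linearize the kernel matrix in operator norm, account for the cluster means, and then argue as in \citet{banks}. \citet{EK} proved such a linearization for centered data, treating the quadratic term by a case analysis of a fourth trace moment. \citet{CB} gave related expansions for mixtures. The simplest proof of linearization that we know is that of \citet{KRM}, which uses decoupling of U-statistics, the non-commutative Khintchine inequality, and a bound on an auxiliary correlation matrix.

The clustering problem needs much less than an operator norm bound. The \textbf{main contributions} of this note are two proofs that take advantage of this.
\\
\textbf{(1)} We prove the kernel k-means theorem \textbf{with its exact threshold}. The only probabilistic inputs are Gaussian concentration and the tails of a central chi-squared variable. The quadratic term takes one paragraph (Lemma~\ref{lem:quad}).
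\\
\textbf{(2)} We prove the SDP theorem by bounding the whole nonlinear part of the kernel \textbf{in absolute value}.

The table lists what each approach uses for the quadratic term.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
\toprule
\citet{VG} & polynomial concentration, eleven tensor norms\\
\citet{EK} & fourth trace moment of the squared inner products\\
\citet{KRM} & decoupling, matrix Khintchine, a correlation matrix\\
This note & Gaussian concentration of one norm\\
\bottomrule
\end{tabular}
\end{center}

The concentration of Schatten norms and of traces of powers is well known \citep{GZ,meckes,MS}, and \citet{AR} apply Lipschitz concentration to kernel matrices. Our contribution is to apply it to the Schatten norm of each candidate cluster, which makes the heavier tools unnecessary. The Taylor expansion follows \citet{EK} and \citet{VG}, and the union bound for the linear term follows \citet{banks}.

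\section{Background and Setting}

\textbf{Notation:} Let $[k]=\{1,\dots,k\}$, let $a\vee b=\max(a,b)$, and let $J$ be the all-ones matrix. For matrices, $\inner{B}{C}=\operatorname{trace}(B^TC)$, and $\norm{B}_F$, $\norm{B}_{\mathrm{op}}$, $\norm{B}_1$ are the Frobenius, operator and entrywise $\ell_1$ norms. We write $B_i$ for the $i$th row of $B$, and $B_S$ for the submatrix with rows in $S$. The Schatten norm $\norm{B}_{(4)}$ is the $\ell_4$ norm of the singular values of $B$. It is a norm, and
\begin{equation}\label{eq:schatten}
\norm{B}_{(4)}\le\norm{B}_F,\qquad
\norm{B}_{(4)}^4=\norm{BB^T}_F^2=\sum_{i,j}\inner{B_i}{B_j}^2 .
\end{equation}

\textbf{Setting:} The model is that of \citet{banks} and \citet{VG}. Fix $k\ge2$ and $\alpha,\rho>0$. Let $p\to\infty$, with $m=\alpha p$ and $n=m/k$ integers. A partition $\sigma:[m]\to[k]$ is \emph{balanced} if each cluster has $n$ points. Draw $k$ independent vectors from $N(0,\frac{k}{k-1}I_p)$ and subtract their average to obtain $\mu_1,\dots,\mu_k$. For a balanced true partition $\sigma_*$, the data are
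\[
x_i=\sqrt{\rho/p}\;\mu_{\sigma_*(i)}+z_i,\qquad i\in[m],
\]
where the $z_i\sim N(0,I_p)$ are independent of each other and of the means. Stacking these equations as rows gives $m\times p$ matrices $A=M+Z$. Put $g_{ij}=\inner{x_i}{x_j}/p$.

An event holds \emph{with high probability} (w.h.p.) if its failure probability is $O(p^{-C})$ for every fixed $C$. The bounds implicit in $O(\cdot)$ and $o(\cdot)$ are deterministic. They may depend on $k,\alpha,\rho$ and the kernel, but are uniform over indices, subsets and partitions.

\textbf{Partial recovery:} Let $\err(\sigma)$ be the fraction of points on which $\sigma$ and $\sigma_*$ disagree, minimized over permutations of the labels. For balanced $\sigma$, define the overlap matrix and the normalized overlap by
\[
\beta_{st}=\frac{|\sigma^{-1}(s)\cap\sigma_*^{-1}(t)|}{n},\qquad
q(\sigma)=\frac{\norm{\beta}_F^2-1}{k-1}\in[0,1].
\]
Random guessing gives $q\approx0$ and $\err\approx1-1/k$, and partial recovery means doing better by a constant. It is enough to bound $q$. Indeed, $\beta$ is doubly stochastic, so by Birkhoff's theorem it is a convex combination of permutation matrices $\pi$. Hence $\inner{\beta}{\beta}\le\max_\pi\inner{\pi}{\beta}=k(1-\err(\sigma))$, that is,
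\begin{equation}\label{eq:err}
\err(\sigma)\le(1-1/k)(1-q(\sigma)).
\end{equation}

\textbf{Choice of kernel function:} The kernel matrix is $K_{ij}=f(g_{ij})$. \citet{VG} take $f=\exp$ and remark that other dot-product kernels can be treated. We allow any measurable $f:\R\to\R$ that is twice differentiable at $0$ and has $f'(0)>0$. Thus
\begin{equation}\label{eq:taylor}
f(t)=f(0)+f'(0)t+\tfrac12f''(0)t^2+r(t),\qquad r(t)=o(t^2)\text{ as }t\to0 .
\end{equation}

\textbf{Kernel k-means:} Let $X^\sigma_{ij}=\one\{\sigma(i)=\sigma(j)\}$ and $X^*=X^{\sigma_*}$. As in \citet{VG}, kernel k-means maximizes
\[
\F(\sigma)=\inner{K}{X^\sigma}=\sum_{s=1}^k\ \sum_{i,j\in\sigma^{-1}(s)}f(g_{ij})
\]
over balanced partitions.

\textbf{Kernel SDP:} Let $\hat X$ be any solution of
\begin{equation}\label{eq:sdp}
\max_X\ \inner{K}{X}\quad\text{subject to}\quad X\succeq0,\ \ X\ge0,\ \ X\one=n\one,\ \ \operatorname{diag}(X)=\one .
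\end{equation}
It is rounded by running $7$-approximate k-medians \citep{CGTS} on its rows. This returns labels $\hat\sigma:[m]\to[k]$ and centers $c_1,\dots,c_k$ whose cost $\sum_i\norm{\hat X_i-c_{\hat\sigma(i)}}_1$ is at most $7$ times the least cost attainable with rows of $\hat X$ as centers.

\section{Our Results}

The two statements below are Theorems 1 and 2 of \citet{VG}, with the amount of recovery made explicit.

\subsection{Recovery by kernel k-means}

\begin{theorem}[\textbf{Kernel k-means}]\label{thm:np}
Suppose that
\[
\rho>\rNP:=2\sqrt{\frac{k\log k}{\alpha}}+2\log k,
\qquad\text{and put}\qquad
\epsilon=\frac{\big(\sqrt{k+\alpha\rho}-\sqrt{k+\alpha\rNP}\big)^2}{\alpha\rho}>0 .
\]
Then w.h.p.\ every balanced $\sigma$ with $\F(\sigma)\ge\F(\sigma_*)$, and in particular every maximizer of $\F$, satisfies
\[
q(\sigma)\ge\epsilon-o(1)\qquad\text{and}\qquad\err(\sigma)\le(1-1/k)(1-\epsilon)+o(1).
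\]
\end{theorem}

For $k\ge3$, \citet{banks} prove the information-theoretic lower bound $\sqrt{2(k-1)\log(k-1)/\alpha}$. The ratio of $\rNP$ to this bound tends to $\sqrt2$ as $k\to\infty$.

\textbf{Overview of the analysis:} By \eqref{eq:schatten}, the quadratic term on a cluster $S$ is a multiple of $\norm{A_S}_{(4)}^4$. This norm has size about $p^{3/4}$. The cluster means change it by $O(p^{1/2})$, and so does the most adversarial choice of $S$ among sets of the same size. The quadratic term therefore cancels when two balanced partitions are compared, and we are left with linear k-means.

\subsection{Recovery by kernel SDP}

\begin{theorem}[\textbf{Kernel SDP}]\label{thm:sdp}
There is a constant $c$, depending only on $f$, such that if
\[
\rho>\rP:=c\,k\Big(1\vee\frac1{\sqrt\alpha}\Big),
\]
then w.h.p.\ $\err(\hat\sigma)\le\rP/(2\rho)<1-1/k$.
\end{theorem}

\textbf{Overview of the analysis:} As in \citet{GV} and \citet{VG}, we compare the objective at $\hat X$ and at $X^*$ to bound $\norm{X^*-\hat X}_1$. A constant factor may now be lost, so no cancellation in the nonlinear terms is needed. The noise in the linear term is bounded by its operator norm, a familiar step for k-means relaxations \citep{MVW,GiV}. The rounding bound is due to \citet{FC}.

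\section{Proofs}

The three standard Gaussian estimates that we use are stated in Appendix~\ref{app}. Theorem~\ref{thm:np} uses only the first two.

\subsection{Proof of Theorem \ref{thm:np}}

\textbf{Notation:} For balanced $\sigma$, the matrix $P_\sigma=X^\sigma/n$ is an orthogonal projection of rank $k$. The linear k-means objective is
\[
L(\sigma)=\frac1n\sum_{i,j}X^\sigma_{ij}\,g_{ij}=\frac1p\norm{P_\sigma A}_F^2 .
\]

\begin{lemma}[\textbf{Typical inner products}]\label{lem:inner}
W.h.p., for all $i,j\in[m]$,
\[
g_{ij}=\one\{i=j\}+o(1),\qquad
(MM^T)_{ij}=\rho\,\frac{kX^*_{ij}-1}{k-1}+o(1),\qquad
L(\sigma_*)=k+\alpha\rho+o(1).
\]
\end{lemma}

\begin{proof}
Suppose that the coordinate pairs of $u,v\in\R^p$ are i.i.d.\ centered Gaussian vectors with bounded variances. Apply Proposition~\ref{prop:chi} with $t=\sqrt p$ to both terms of $4\inner uv=\norm{u+v}^2-\norm{u-v}^2$. It gives $\inner uv/p=\E u_1v_1+O(p^{-1/4})$, except with probability at most $4e^{-\sqrt p}$.

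Because the means are themselves Gaussian, this applies to the $O(p^2)$ pairs $(x_i,x_j)$, $(\mu_s,\mu_{s'})$ and $(y_s,y_s)$, where $y_s=n^{-1/2}\sum_{\sigma_*(i)=s}x_i$. The respective values of $\E u_1v_1$ are
\[
\one\{i=j\}+O(1/p),\qquad\frac{k\one\{s=s'\}-1}{k-1},\qquad1+\frac{\alpha\rho}{k}.
\]
Finally, $L(\sigma_*)=\sum_s\norm{y_s}^2/p$.
\end{proof}

The next lemma is the key step.

\begin{lemma}[\textbf{The quadratic term depends only on the cluster size}]\label{lem:quad}
There are deterministic numbers $0\le b_\ell\le m(m+p+1)/p$ such that w.h.p., for all $S\subseteq[m]$,
\[
\sum_{i,j\in S}g_{ij}^2=b_{|S|}+O(p^{3/4}).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:schatten}, the sum equals $\norm{A_S}_{(4)}^4/p^2$. The mean $a_{|S|}=\E\norm{Z_S}_{(4)}$ depends only on $|S|$, and Jensen's inequality gives
\[
a_{|S|}^4\le\sum_{i,j\in[m]}\E\inner{z_i}{z_j}^2=m(p^2+2p)+m(m-1)p=mp(m+p+1).
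\]
By \eqref{eq:schatten} again, $\norm{Z_S}_{(4)}$ is a $1$-Lipschitz function of $Z$. Proposition~\ref{prop:gauss} and a union bound show that it is within $2\sqrt m$ of $a_{|S|}$ for all $S$, except with probability at most $2^m\cdot2e^{-2m}$. Also $\norm{M_S}_{(4)}\le\norm{M}_F=O(\sqrt p)$ by Lemma~\ref{lem:inner}. The triangle inequality now gives
\[
\norm{A_S}_{(4)}=a_{|S|}+O(\sqrt p).
\]
Since $a_{|S|}=O(p^{3/4})$, the fourth power is $a_{|S|}^4+O(p^{11/4})$. Take $b_\ell=a_\ell^4/p^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
We work on the events of the two lemmas.

\textbf{Removing the kernel:} By \eqref{eq:taylor}, for every balanced $\sigma$,
\[
\F(\sigma)=nf'(0)L(\sigma)+\Big[mnf(0)+\sum_ir(g_{ii})\Big]
+\frac{f''(0)}2\sum_{i,j}X^\sigma_{ij}\,g_{ij}^2+\sum_{i\ne j}X^\sigma_{ij}\,r(g_{ij}).
\]
The bracket does not depend on $\sigma$. The sum that follows it is $kb_n+o(p)$, by Lemma~\ref{lem:quad} applied to each cluster. Since $\max_{i\ne j}|g_{ij}|=o(1)$, the last sum is at most $o(1)\sum_{i,j}g_{ij}^2$ in absolute value, which is $o(p)$ by Lemma~\ref{lem:quad} with $S=[m]$. Thus $\F(\sigma)-\F(\sigma_*)=nf'(0)\big(L(\sigma)-L(\sigma_*)+o(1)\big)$, and
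\begin{equation}\label{eq:lower}
\F(\sigma)\ge\F(\sigma_*)\quad\Longrightarrow\quad\tfrac1p\norm{P_\sigma A}_F^2\ge k+\alpha\rho-o(1).
\end{equation}

\textbf{The linear term:} We have $\inner{X^\sigma}{X^*}=n^2\norm\beta_F^2$ and $\inner{X^\sigma}{J}=mn$. So Lemma~\ref{lem:inner} gives
\begin{equation}\label{eq:signal}
\tfrac1p\norm{P_\sigma M}_F^2=\tfrac1{np}\inner{X^\sigma}{MM^T}=\alpha\rho\,q(\sigma)+o(1).
\end{equation}
For fixed $\sigma$, the variable $\norm{P_\sigma Z}_F^2$ is chi-squared with $kp$ degrees of freedom. Apply Proposition~\ref{prop:chi} with $t=m\log k+\sqrt p$ and take a union bound over at most $k^m$ partitions. W.h.p., for all balanced $\sigma$,
\begin{equation}\label{eq:noise}
\tfrac1p\norm{P_\sigma Z}_F^2\le k+2\sqrt{\alpha k\log k}+2\alpha\log k+o(1)=k+\alpha\rNP+o(1).
\end{equation}
If $\F(\sigma)\ge\F(\sigma_*)$, then inserting \eqref{eq:lower}--\eqref{eq:noise} into $\norm{P_\sigma A}_F\le\norm{P_\sigma M}_F+\norm{P_\sigma Z}_F$ yields
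\[
\sqrt{k+\alpha\rho}\le\sqrt{\alpha\rho\,q(\sigma)}+\sqrt{k+\alpha\rNP}+o(1).
\]
Hence $q(\sigma)\ge\epsilon-o(1)$, and \eqref{eq:err} gives the bound on the error.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sdp}}

\textbf{Notation:} Put $\Delta=X^*-\hat X$, $D=\norm\Delta_1$ and $\lambda=|f''(0)|/(2f'(0))$. The constraints in \eqref{eq:sdp} force the entries of $\hat X$ into $[0,1]$. So $\Delta$ is nonnegative where $X^*_{ij}=1$ and nonpositive elsewhere. Its diagonal and its row sums vanish. Therefore
\begin{equation}\label{eq:delta}
\inner{I}{\Delta}=\inner{J}{\Delta}=0,\qquad\inner{X^*}{\Delta}=D/2,\qquad\norm\Delta_F^2\le D\le m^2 .
\end{equation}

\begin{lemma}[\textbf{Distance to the true clustering matrix}]\label{lem:l1}
W.h.p., $D\le4(\lambda+21)(1\vee\alpha^{-1/2})\,m^2/\rho$.
\end{lemma}

\begin{proof}
Take $S=[m]$ in Lemma~\ref{lem:quad} and subtract $\sum_ig_{ii}^2=m+o(p)$. This gives $\sum_{i\ne j}g_{ij}^2\le m^2/p+o(p)$. Since $X^*$ is feasible, $\inner K\Delta\le0$. Expanding the off-diagonal entries of $K$ by \eqref{eq:taylor}, and using $\inner J\Delta=0$ and $|\Delta_{ij}|\le1$, we obtain
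\begin{equation}\label{eq:basic}
\inner{AA^T}{\Delta}\le(\lambda+o(1))\,p\sum_{i\ne j}g_{ij}^2\le(\lambda+o(1))\,m^2 .
\end{equation}
The left side equals $\inner{MM^T}{\Delta}+2\inner{MZ^T}{\Delta}+\inner{ZZ^T}{\Delta}$. For the first term, Lemma~\ref{lem:inner} and \eqref{eq:delta} give
\[
\inner{MM^T}{\Delta}\ge\rho D/2-o(m^2).
\]
For the second, $\norm{Z\mu_s}^2/\norm{\mu_s}^2$ is chi-squared with $m$ degrees of freedom for each $s$. So w.h.p.\ $\norm{MZ^T}_F^2=(1+o(1))\,m\norm M_F^2=(\rho+o(1))\,m^2$. By Cauchy--Schwarz and \eqref{eq:delta},
\[
2|\inner{MZ^T}{\Delta}|\le2m\sqrt{\rho D}+o(m^2)\le\rho D/4+(4+o(1))\,m^2 .
\]
For the third, Proposition~\ref{prop:sing} with $t=\sqrt m$ gives $\norm{ZZ^T-pI}_{\mathrm{op}}\le4m+4\sqrt{mp}$ w.h.p. Both $X^*$ and $\hat X$ are positive semi-definite with trace $m$, so
\[
|\inner{ZZ^T}{\Delta}|=|\inner{ZZ^T-pI}{\Delta}|\le2m\norm{ZZ^T-pI}_{\mathrm{op}}\le8(1+\alpha^{-1/2})\,m^2 .
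\]
Substituting into \eqref{eq:basic} yields $\rho D/4\le(\lambda+12+8\alpha^{-1/2}+o(1))\,m^2$.
\end{proof}

For completeness we include a proof of the rounding bound of \citet{FC}.

\begin{lemma}[\textbf{Rounding}]\label{lem:round}
$\err(\hat\sigma)\le30kD/m^2$.
\end{lemma}

\begin{proof}
In each true cluster, take as center the row $\hat X_i$ that minimizes $\norm{\hat X_i-X^*_i}_1$. This clustering costs at most $2D$, so
\[
\sum_i\norm{X^*_i-c_{\hat\sigma(i)}}_1\le D+7\cdot2D=15D .
\]
Call $i$ \emph{bad} if its summand is at least $n$, and \emph{good} otherwise. The number $N$ of bad points is at most $15D/n$. Distinct rows of $X^*$ are at $\ell_1$ distance $2n$, so good points with the same label lie in the same true cluster. The sets of labels carried by the good points of the $k$ true clusters are therefore disjoint subsets of $[k]$.

Suppose that $h$ of these sets are empty. Then $hn\le N$, and at most $h$ of the sets have more than one element. Match each true cluster whose set is a singleton to that label, and extend the matching to a permutation. A misclassified point is either bad or lies in a cluster whose set has more than one element. There are at most $N+hn\le30D/n$ such points. Divide by $m$.
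\end{proof}

Lemmas~\ref{lem:l1} and~\ref{lem:round} prove Theorem~\ref{thm:sdp} with $c=240(\lambda+21)$. For the exponential kernel, $\lambda=1/2$. \qed

\section{Discussion}

The proof shows why the kernel leaves the threshold unchanged. Up to an additive term that does not depend on the partition, and an error $o(p)$, the kernel objective is a positive multiple of the linear one. This step holds for every fixed $\rho$, and the value $\rNP$ enters only through the union bound \eqref{eq:noise}. Any better uniform bound on $\norm{P_\sigma Z}_F$ would therefore lower the kernel threshold as well.

The argument is short because it controls only sums over clusters. It does not give the operator norm approximations of \citet{EK} and \citet{KRM}, which are stronger statements than the clustering theorems require.

\appendix
\section{Standard concentration results}\label{app}

Each statement holds for every $t>0$.

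\begin{proposition}[\textbf{Gaussian concentration}]\label{prop:gauss}
If $\xi\sim N(0,I_d)$ and $\phi:\R^d\to\R$ is $1$-Lipschitz for the Euclidean norm, then
\[
\Pr\big(|\phi(\xi)-\E\phi(\xi)|\ge t\big)\le2e^{-t^2/2}.
\]
\end{proposition}
See \citet[Theorem 5.6]{BLM}.

\begin{proposition}[\textbf{Chi-squared tails}]\label{prop:chi}
If $Y$ is chi-squared with $d$ degrees of freedom, then
\[
\Pr\big(Y\ge d+2\sqrt{dt}+2t\big)\le e^{-t},\qquad\Pr\big(Y\le d-2\sqrt{dt}\big)\le e^{-t}.
\]
\end{proposition}
See \citet[Lemma 1]{LM}.

\begin{proposition}[\textbf{Singular values of a Gaussian matrix}]\label{prop:sing}
Let $Z\in\R^{m\times p}$ have independent $N(0,1)$ entries. With probability at least $1-2e^{-t^2/2}$, every unit vector $u\in\R^m$ satisfies
\[
\sqrt p-\sqrt m-t\le\norm{Z^Tu}\le\sqrt p+\sqrt m+t .
\]
\end{proposition}
See \citet[Theorem II.13]{DS} for $m\le p$. For $m>p$ the lower bound is trivial, and the upper bound follows by transposing.

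\end{document}
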